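# The Price of Matching Vanilla Conformal Inference in Expected Length for Bounded Zero-inflated Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-powered conformal inference predicts a zero-inflated outcome by either $\{0\}$ or an interval. It aims to approach the shortest rule of this form at the rate $n^{-1/2}$, and to do no worse than vanilla split conformal inference. We show that these aims conflict when required uniformly over distributions, and we determine the trade-off up to constants. We consider bounded outcomes, a fixed coverage level $\alpha$, fixed non-degenerate fitted models, and randomized procedures with connected prediction sets. Suppose the expected length may exceed that of vanilla inference by at most $\varepsilon$ under every i.i.d. law. Then, for large $n$, the minimax excess length over the best rule has order

$$\min\Big\{1,\sqrt{n^{-1}\log\big(e+1/\{\sqrt n(\varepsilon+s_n)\}\big)}\Big\},\qquad s_n=\frac{\lceil (n+1)\alpha\rceil}{n+1}-\alpha .$$

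A procedure with finite-sample coverage under exchangeability attains this rate without smoothness assumptions. For rational $\alpha$ and $\varepsilon=0$, the rate is $\sqrt{\log n/n}$ when $(n+1)\alpha$ is not an integer, and it is of constant order when $(n+1)\alpha$ is an integer.

## 1 Introduction

Conformal inference turns any fitted regression model into prediction intervals with a marginal coverage guarantee (Vovk et al., 2005). Since valid coverage is easy to obtain, new methods are usually judged by how much they shorten the vanilla split conformal interval.

Zero-inflated outcomes offer room for large gains. Li et al. (2026) propose classification-powered conformal inference (CPCI), which reports $\{0\}$ when a classifier score is below a threshold, and an interval otherwise. They state a coverage guarantee with an error of order $1/n$ and, under smoothness conditions, an excess length of order $n^{-1/2}$ over the best threshold. Because one threshold recovers vanilla inference, they conclude that CPCI does at least as well as vanilla inference.

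That comparison is asymptotic. An analyst forecasting pollution exceedances has a fixed sample and does not know whether her classifier is useful. Can she use it with a guarantee that her intervals are no longer on average, whatever the distribution? If so, how much of the available gain must she give up?

In this work, we answer both questions for bounded outcomes, fixed models and a fixed coverage level. We call the worst-case excess expected length over vanilla inference the *harm* of a procedure. We call its worst-case excess over the best CPCI rule its *regret*.

We make three contributions. First, for non-degenerate models, we bound the regret from below at every harm level, for all procedures with connected prediction sets. In particular, root-$n$ regret forces harm of order at least $n^{-1/2}$, even when both models are exactly correct. Second, we construct a randomized procedure of the CPCI form that matches the bound at every harm level, including zero. At 90% coverage, the optimal regret with zero harm has order $\sqrt{\log n/n}$ unless $n+1$ is a multiple of ten, in which case it does not vanish. Third, we characterize the harm levels that permit convergence to the best rule at each fixed distribution.

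Section 2 gives the setting and related work. Section 3 describes the procedure, and Section 4 states the guarantees. Section 5 presents the example behind the lower bound, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Recap: Vanilla and Classification-Powered Conformal Inference

Fix a coverage level $\alpha\in(0,1)$. Outcomes lie in $[0,1]$. The classifier $\widehat p$ and the regression model $\widehat f$ map the feature space $\mathcal X$ to $[0,1]$. They are fitted on separate data and treated as fixed. Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ contain all validation and calibration data, and write $S_{(1)}\le\dots\le S_{(n)}$ for the ordered scores $S_i=|Y_i-\widehat f(X_i)|$. Put

$$k=\lceil(n+1)\alpha\rceil,\qquad N=n+1-k,\qquad b=\frac N{n+1},\qquad s_n=1-\alpha-b .$$

The rounding slack satisfies $0\le s_n<1/n$. We take $n$ large enough that $b\ge b_0:=(1-\alpha)/2$.

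A *rule* $\theta=(t,q)\in[-1,1]\times[0,1]$ predicts

$$\mathcal C_\theta(x)=\begin{cases}\{0\},&\widehat p(x)\le t,\\ [\widehat f(x)-q,\ \widehat f(x)+q],&\text{otherwise.}\end{cases}$$

Vanilla inference, denoted by $\mathcal V$, uses the rule $(-1,S_{(k)})$. The *full rule* $(-1,1)$ always covers and has length $2$.

Under a law $P$ on $\mathcal X\times[0,1]$, a rule has length $\ell_P(\theta)=2q\,P\{\widehat p(X)>t\}$ and miscoverage $\mu_P(\theta)=P\{Y\notin\mathcal C_\theta(X)\}$. The population form of the benchmark of Li et al. is

$$L^*(P)=\inf\{\ell_P(\theta):\mu_P(\theta)\le1-\alpha\}.$$

A *connected procedure* $\mathcal C$ measurably maps $\mathcal D$, $X_{\rm new}$ and independent randomness to a connected subset of $\mathbb R$. A *gated procedure* is the special case that draws a rule using $\mathcal D$ and applies it to $X_{\rm new}$. Let $L_P(\mathcal C)=\mathbb E|\mathcal C(X_{\rm new})|$ under i.i.d. sampling from $P$, and define

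$$\operatorname{Harm}(\mathcal C)=\sup_P\{L_P(\mathcal C)-L_P(\mathcal V)\},\qquad \operatorname{Reg}(\mathcal C)=\sup_P\{L_P(\mathcal C)-L^*(P)\}.$$

### 2.2 Related Work and Challenges

**Selecting among conformal sets.** Yang and Kuchibhotla (2025) study selection of the shortest among finitely many conformal sets. The selected set is never longer than a baseline included among the candidates, but its coverage guarantee loses a term of order $n^{-1/2}$. Their sample-splitting variant and the methods of Liang et al. (2024) restore coverage, and give approximate or asymptotic length comparisons. Hegazy et al. (2025), building on Zrnic and Jordan (2023), select by stable randomization after raising the coverage level of every candidate. We borrow the stability idea, but cannot afford to raise the level of the baseline.

**Optimality and uniform improvements.** Neyman–Pearson arguments show that a conformal predictor is optimal at a law whose conditional density matches its score (Hoff, 2023; Tibshirani et al., 2026). These are the closest precedents for our case $\varepsilon=s_n=0$. They compare procedures with constant coverage or with validity under exchangeability, whereas our lower bound needs only i.i.d. validity. Vovk (2025) and Bai and Ramdas (2026) improve conformal methods uniformly by spending unused error budget. We also spend such a budget, and determine how closely it lets us approach a rule that may be much shorter than the baseline. Our last step shortens a procedure by occasionally reporting a degenerate set, a device examined by Min et al. (2026).

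**Protecting a baseline.** Square-root-logarithmic trade-offs are known in constrained estimation (Brown and Low, 1996) and in prediction with expert advice (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). The shape of our rate is analogous, and our lower bound uses the Cauchy–Schwarz change of measure behind the Brown–Low inequality.

**Challenges.** Our baseline is calibrated on the same data that decide whether to abandon it, and it has less than $1/n$ of coverage to spare. An ordinary preliminary test can therefore destroy validity. Moreover, without smoothness, changing one observation can change the vanilla length by a constant. Finally, the expected vanilla length can be arbitrarily small, so zero harm calls for a multiplicative length comparison.

## 3 Classification-Powered Inference with Bounded Harm

### 3.1 General Framework

Let $m=\lfloor n/2\rfloor$ and $M=3/b_0$, and let $c_0\ge1$ be the universal constant in (A.1) below. The procedure has one integer hyperparameter $j$. We write $\delta=j/n$ and $K=n\delta^2$, and require

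$$6c_0/\sqrt m\le\delta,\qquad j\le\min\{N/16,\ (k-1)/2\}.\tag{1}$$

In particular, $K\ge1$. There are three ingredients.

**Learned rules.** For a law $Q$ and a level $a\ge0$, let

$$\Lambda(Q,a)=\inf\Big\{\int\ell_Q\,d\nu:\ \int\mu_Q\,d\nu\le a\Big\},$$

where $\nu$ ranges over finitely supported distributions on rules. For an empirical law this is a finite linear program, since $t$ can be restricted to $-1$ and the observed classifier values, and $q$ to $0$ and the observed scores.

Let $P_m$ be the empirical law of the first $m$ observations, and $P_n$ that of all $n$. For $\tau\in\{0,\delta\}$, the procedure $\mathcal G_\tau$ draws a rule from a minimizer for $\Lambda(P_m,\ e^{-\tau}b-2c_0/\sqrt m)$. This level is positive for large $n$.

**A shortened vanilla interval.** Put

$$\sigma=18j/N,\qquad T=\max\{S_{(k-2j)},\sigma\},$$

$$h=(k-\#\{i:S_i\le T\})_+,\qquad R=\#\{i:T<S_i\le T+\sigma\}.$$

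Then $h\le2j$, and $R<h$ holds exactly when $S_{(k)}>T+\sigma$. The procedure $\mathcal V'$ uses the full rule with probability $(h/N)\mathbb I\{R\le h\}$. Otherwise it uses $(-1,T)$ if $R<h$, and $(-1,S_{(k)})$ if $R\ge h$. Thus it skips a large gap just below the vanilla quantile and recovers the lost coverage through the full rule.

**A stable switch.** Let $\widehat\ell=\Lambda(P_n,b)$, and measure the evidence against vanilla inference by

$$Z=\max\{0\le i<k:\ 2S_{(k-i)}\ge\widehat\ell+15Mi/n\}.$$

The index $i=0$ qualifies, because the vanilla rule has empirical miscoverage at most $(N-1)/n\le b$. Define

$$\omega(z)=\begin{cases}0,&z\le j,\\ (e^{\delta(z-j)}-1)/(e^K-1),&j\le z\le2j,\\ e^{-\delta(z-2j)},&z\ge2j.\end{cases}$$

The procedure $\mathcal C_j$ follows $\mathcal G_\delta$ with probability $\omega(Z)$. Otherwise it follows $\mathcal V'$ if $Z<2j$, and $\mathcal G_0$ if $Z>2j$. The extra coverage of $\mathcal G_\delta$ pays for the selection bias of both transitions, up to an exponentially small remainder.

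**Proposition 3.1.** *There are $C_1$ and $n_0$, depending only on $\alpha$, such that the following hold for $n\ge n_0$ and every $j$ satisfying (1), with $\eta=C_1\delta e^{-K/128}$.*

*(i) Under exchangeability, the miscoverage of $\mathcal C_j$ is at most $b+\eta$.*

*(ii) For every $P$, $L_P(\mathcal C_j)-L_P(\mathcal V)\le\eta\min\{1,\ nL_P(\mathcal V)\}$.*

*(iii) $\operatorname{Reg}(\mathcal C_j)\le C_1\delta$.*

### 3.2 Choice of Hyperparameter for a Given Harm Level

Given $\varepsilon\ge0$, set

$$u=\varepsilon+s_n,\qquad K_0=\log\{e+1/(u\sqrt n)\},\qquad j=\lceil A\sqrt{nK_0}\rceil,$$

where $A$ depends only on $\alpha$ and is specified in Appendix B. If $u=0$ or $j$ violates (1), we use $\mathcal V$. Otherwise we follow $\mathcal C_j$, with one independent correction:

- If $\varepsilon\ge s_n$, replace its rule by the full rule with probability $\eta/b_0$.
- If $\varepsilon<s_n$, replace its prediction by $\{0\}$ with probability $n\eta$.

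We denote the resulting gated procedure by $\widehat{\mathcal C}_\varepsilon$.

## 4 Theoretical Guarantees

For $u>0$, define

$$\psi_n(u)=\min\Big\{1,\sqrt{n^{-1}\log\{e+1/(u\sqrt n)\}}\Big\},$$

and let $\psi_n(0)=1$. The lower bounds need the following non-degeneracy condition.

**Assumption 1.** There are $x_1,x_2\in\mathcal X$ with $\widehat p(x_1)<\widehat p(x_2)$ and $\widehat f(x_1),\widehat f(x_2)\in(0,1)$.

**Theorem 4.1.** *Under Assumption 1, there are $c>0$ and $n_0$, depending only on $\alpha$, $\widehat f(x_1)$ and $\widehat f(x_2)$, with the following property. Let $n\ge n_0$ and $\varepsilon,\xi\ge0$. If a connected procedure $\mathcal C$ has coverage at least $\alpha-\xi$ under every i.i.d. law, and $\operatorname{Harm}(\mathcal C)\le\varepsilon$, then*

$$\operatorname{Reg}(\mathcal C)\ge c\,\psi_n(\varepsilon+s_n+\xi)-\xi .$$

The procedure may refit both models, move the interval, or vary its width with $x$. Taking $\xi=O(1/n)$ accommodates the coverage guarantee stated by Li et al. Even with that allowance, zero harm forces regret of order at least $\sqrt{\log n/n}$.

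**Theorem 4.2.** *There are $C$ and $n_0$, depending only on $\alpha$, such that for all $\widehat p$, $\widehat f$, $n\ge n_0$ and $\varepsilon\ge0$, the procedure $\widehat{\mathcal C}_\varepsilon$ has coverage at least $\alpha$ under every exchangeable law, and*

$$\operatorname{Harm}(\widehat{\mathcal C}_\varepsilon)\le\varepsilon,\qquad\operatorname{Reg}(\widehat{\mathcal C}_\varepsilon)\le C\,\psi_n(\varepsilon+s_n).$$

Let $\mathcal R_n(\varepsilon)$ be the infimum of the regret over connected procedures with i.i.d. coverage at least $\alpha$ and harm at most $\varepsilon$. The two theorems determine its order. They also show that requiring the CPCI form and validity under exchangeability costs only a constant factor.

**Corollary 4.3.** *Under Assumption 1, $\mathcal R_n(\varepsilon)\asymp\psi_n(\varepsilon+s_n)$ for large $n$, uniformly in $\varepsilon\ge0$. Hence $\mathcal R_n(\varepsilon_n)=O(n^{-1/2})$ if and only if $\liminf\sqrt n\,\varepsilon_n>0$. If $\alpha$ is rational, then*

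$$\mathcal R_n(0)\asymp\begin{cases}\sqrt{\log n/n},&(n+1)\alpha\notin\mathbb Z,\\ 1,&(n+1)\alpha\in\mathbb Z.\end{cases}$$

The last display follows because, for rational $\alpha$, the slack $s_n$ is either zero or of exact order $1/n$.

Next, we hold the distribution fixed, as in the length theorem of Li et al. Let $F_P^{-1}$ be the left-continuous quantile function of the score. The rule $(-1,F_P^{-1}(\alpha))$ is feasible, so $L^*(P)\le2F_P^{-1}(\alpha)$. Strict inequality means that the classifier helps.

**Theorem 4.4.** *Let $\varepsilon_n\ge0$.*

*(i) Suppose $\varepsilon_n+s_n\ge e^{-o(n)}$. Then $\operatorname{Reg}(\widehat{\mathcal C}_{\varepsilon_n})\le o(1)$. Moreover, $L_P(\widehat{\mathcal C}_{\varepsilon_n})\le L^*(P)+O(n^{-1/2})$ for each fixed $P$ such that $L^*(P)<2F_P^{-1}(\alpha)$ or $F_P^{-1}$ is differentiable at $\alpha$.*

*(ii) Suppose instead that $\varepsilon_n+s_n\le e^{-an}$ for some $a>0$ and infinitely many $n$, and that Assumption 1 holds. Then there are a fixed law $P$ and $c>0$ such that, for all large such $n$, every connected procedure with i.i.d. coverage at least $\alpha$ and harm at most $\varepsilon_n$ has $L_P(\mathcal C)\ge L^*(P)+c$.*

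Thus Theorem 4.1 does not contradict a root-$n$ rate at fixed regular distributions. That rate is compatible with any subexponentially small harm level, although it is uniform only when the harm has order at least $n^{-1/2}$.

## 5 A Least Favorable Example

Take $x_1,x_2$ from Assumption 1, and let

$$\gamma=\tfrac1{10}\min\{\alpha,1-\alpha\},\qquad w=\tfrac19\min_{i=1,2}\min\{\widehat f(x_i),1-\widehat f(x_i)\}.$$

For $0<\Delta\le1/8$, we define two laws $P_+$ and $P_-$. Under both, $X=x_1$ with probability $\gamma$ and $X=x_2$ otherwise. Given $X=x$, the outcome is a mixture of an atom at zero and three uniform distributions:

- the *core*, on $|y-\widehat f(x)|\le\gamma w$;
- the *flat part*, on $|y-\widehat f(x)|\le w$;
- the *tail*, on $w<|y-\widehat f(x)|\le5w$.

The mixture weights under $P_\pm$ are as follows.

| | Atom at zero | Core | Flat part | Tail |
|---|---|---|---|---|
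| $x_1$ | $1/4$ | $1/4\pm\Delta$ | $1/4$ | $1/4\mp\Delta$ |
| $x_2$ | $0$ | $3\alpha/4$ | $1/4$ | $3(1-\alpha)/4$ |

Predicting $\{0\}$ at $x_1$ is slightly beneficial under $P_-$ and slightly harmful under $P_+$. The flat part makes coverage linear in length near the vanilla quantile. As a result, vanilla inference is optimal under $P_+$ up to the rounding slack and an exponentially small term, so a competitor cannot offset a mistaken zero prediction by gains elsewhere.

The two laws share the same $P(Y\ne0\mid X)$, and both have $\mathbb E(Y\mid X,Y\neq0)=\widehat f(X)$. If $\widehat p(x_1)=3/4$ and $\widehat p(x_2)=1$, both models are exactly correct under both laws.

## 6 Discussion

For bounded outcomes and fixed non-degenerate models, we have determined up to constants how closely a valid connected procedure can approach the best CPCI rule while protecting the vanilla baseline.

Several limitations remain. Our constants depend on $\alpha$ and are not optimized, so the construction establishes attainability and is not tuned for practice. It is randomized, and it controls length in expectation under i.i.d. sampling. We do not determine the trade-off for deterministic procedures, or for a length guarantee under every exchangeable law. Finally, the least favorable laws have few zeros and a classifier of marginal value. By Theorem 4.4(i), a subexponentially small harm level does not slow the root-$n$ rate at a fixed law where the classifier helps.

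## Supplementary Materials

### Appendix A: Proof of Proposition 3.1

Call a procedure *$a$-valid* if its miscoverage is at most $a$ whenever $n+1$ fixed observations are put in uniformly random order and the last is the test point. Averaging over permutations shows that its miscoverage is then at most $a$ under every exchangeable law. By *conditional length* we mean expected length given $\mathcal D$, under i.i.d. sampling from $P$.

Define

$$d(Q,Q')=\sup_\theta\max\{|\mu_Q(\theta)-\mu_{Q'}(\theta)|,\ |\ell_Q(\theta)-\ell_{Q'}(\theta)|\}\le2 .$$

The sets $\{(x,y):y\notin\mathcal C_\theta(x)\}$ pick out at most $(r+1)^2$ subsets of any $r$ points, so their VC dimension is at most five. The sets $\{\widehat p>t\}$ have VC dimension at most one. For a class of VC dimension $v$, the expected uniform deviation of $r$ i.i.d. observations is at most a universal constant times $\sqrt{v/r}$ (Vershynin, 2018, Theorem 8.3.23). Hence there is a universal $c_0\ge1$ such that the empirical law $Q_r$ of $r$ draws from any $Q$ satisfies

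$$\mathbb E\,d(Q_r,Q)\le c_0/\sqrt r.\tag{A.1}$$

This also holds for sampling without replacement from a finite population with empirical law $Q$. Indeed, the expectation of a convex function of a vector-valued sample sum is no larger without replacement than with replacement (Hoeffding's comparison; van der Vaart and Wellner, 1996, Proposition A.1.9).

**Lemma A.1.** *For $a\ge b_0$ and $a'\ge0$,*

$$\Lambda(Q',a')\le\Lambda(Q,a)+M\{d(Q,Q')+(a-a')_+\}.$$

*Proof.* Write $d=d(Q,Q')$, and take $\nu$ feasible for $(Q,a)$. Passing to $Q'$ raises its length and its miscoverage by at most $d$ each. Mix it with the full rule, giving the latter weight

$$\lambda=\frac{(a+d-a')_+}{a+d}\le\frac{d+(a-a')_+}{b_0}.$$

The mixture is feasible for $(Q',a')$, and the total increase in length is at most $d+2\lambda$. ∎

Put $W=d(P_m,P)+d(P_n,P)+c_0/\sqrt m$. By (A.1) and (1), we have $W\le5$ and $\mathbb EW\le3c_0/\sqrt m\le\delta/2$. Changing one observation changes $W$ by at most $2/m+2/n\le8/n$. The bounded differences inequality gives

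$$\mathbb P(W>\mathbb EW+x)\le e^{-nx^2/32},\qquad x\ge0.\tag{A.2}$$

Integrating over $x\ge\delta/2$ and using $K\ge1$ yields

$$\mathbb E(W-\delta)_+\le32\,\delta e^{-K/128}.\tag{A.3}$$

Since $\Lambda(P,1-\alpha)\le L^*(P)$, Lemma A.1 also gives

$$\widehat\ell\le L^*(P)+M(W+s_n).\tag{A.4}$$

**Lemma A.2.** *The procedure $\mathcal G_\tau$ is $e^{-\tau}b$-valid. Its conditional length is at most $\widehat\ell+2MW+M\tau$.*

*Proof.* Fix $n+1$ observations with empirical law $Q$, in random order. Given the first $m$, the test point is drawn from the empirical law $Q'$ of the others, and

$$\mu_{Q'}-\mu_{P_m}=\frac{n+1}{n+1-m}(\mu_Q-\mu_{P_m})\le2d(P_m,Q).$$

By (A.1), the miscoverage exceeds the level of the linear program by at most $2c_0/\sqrt m$. This proves validity.

The conditional length is at most the value of the linear program plus $d(P_m,P)$. By Lemma A.1, that value is at most

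$$\widehat\ell+M\{d(P_m,P)+d(P_n,P)+\tau+2c_0/\sqrt m\}.$$

The length bound follows because $M\ge1$. ∎

**Lemma A.3.** *The procedure $\mathcal V'$ is $b$-valid. Its conditional length is at most $\min\{2S_{(k-2j)}+5\sigma,\ 2S_{(k)}+B\}$, where*

$$B=2(h/N)\,\mathbb I\{R\le h\}-2\sigma\,\mathbb I\{R<h\}.$$

*Moreover, $\mathbb EB\le e^{-2j}\min\{4j/N,\ L_P(\mathcal V)/9\}$.*

*Proof.* For validity, fix $n+1$ scores $z_1\le\dots\le z_{n+1}$. We must show that their leave-one-out coverage probabilities sum to at least $k$. Put

$$T^*=\max\{z_{k-2j},\sigma\},\qquad h^*=(k-\#\{i:z_i\le T^*\})_+.$$

Leaving out an index $i\le k$ gives $T\ge T^*$ and $S_{(k)}=z_{k+1}$. Hence the $k-h^*$ indices $i\le k$ with $z_i\le T^*$ are covered. This suffices if $h^*=0$.

Suppose $h^*\ge1$. Leaving out any score above $T^*$ gives $T=T^*$ and $h=h^*$. There are two cases.

- If $z_{k+1}\le T^*+\sigma$, each of the other $h^*$ indices $i\le k$ receives radius $z_{k+1}$ or $1$, and is covered.
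- If $z_{k+1}>T^*+\sigma$, leaving out any of the $N$ indices $i>k$ gives $R\le h$. Each is therefore covered with probability at least $h^*/N$.

In both cases the sum is at least $k$.

Unless the full rule is used, the radius is at most $T+\sigma\le S_{(k-2j)}+2\sigma$. The full rule adds at most $2h/N\le\sigma$ to the conditional length. This gives the first length bound. The second holds because $R<h$ implies $T<S_{(k)}-\sigma$.

It remains to bound $\mathbb EB$. For an index set $I$ of size at least $k-2j$, let $T_I$ be the larger of $\sigma$ and the $(k-2j)$th smallest score in $I$. The event $\{i:S_i\le T\}=I$ says exactly that the scores in $I$ are at most $T_I$ and the others exceed $T_I$. So, given this set and its scores, the remaining scores are i.i.d. from the score law conditioned to exceed $T$.

If $h=0$, then $B=0$. If $h\ge1$, then conditionally $R\sim\operatorname{Bin}(N-1+h,p)$ for some $p$, and the conditional mean of $B/2$ is

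$$(h/N)\,\mathbb P(R=h)-(\sigma-h/N)\,\mathbb P(R<h).$$

When $p\le8j/N\le1/2$, this is nonpositive, since $\sigma-h/N\ge16j/N$ and

$$\frac hN\,\mathbb P(R=h)=\frac p{1-p}\,\mathbb P(R=h-1)\le\frac{16j}N\,\mathbb P(R<h).$$

When $p>8j/N$, the mean of $R$ exceeds $8j\ge4h$, and Chernoff's bound gives $\mathbb P(R\le h)\le e^{-2j}$. Therefore

$$\mathbb EB\le(4j/N)\,e^{-2j}\,\mathbb P(h\ge1).$$

Finally, $h\ge1$ implies $S_{(k)}>\sigma$, so $\mathbb P(h\ge1)\le L_P(\mathcal V)/(2\sigma)$ by Markov's inequality. ∎

**Proof of Proposition 3.1(i).** Replacing one observation changes $\widehat\ell$ by at most $2M/n$, by Lemma A.1. Also, the new $S_{(k-i+1)}$ is at least the old $S_{(k-i)}$. So if $i\ge1$ qualifies in the definition of $Z$, then $i-1$ qualifies after the replacement. Thus $Z$ changes by at most one.

Fix $n+1$ observations. Any two leave-one-out samples differ by one replacement, and $Z$ is symmetric in the data. Hence $Z$ takes at most two adjacent values over all orderings. Since $\omega(2j)=1$, at most one of $\mathcal V'$ and $\mathcal G_0$ ever receives positive weight.

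Let $\omega_{\min}$ and $\omega_{\max}$ be the extreme values of $\omega(Z)$ over these orderings. The definition of $\omega$ gives

$$e^{-\delta}\omega_{\max}\le\omega_{\min}+\frac{1-e^{-\delta}}{e^K-1}\le\omega_{\min}+2\delta e^{-K}.$$

By Lemmas A.2 and A.3, the miscoverage is at most

$$(1-\omega_{\min})\,b+\omega_{\max}e^{-\delta}b\le b+2\delta e^{-K}.\qquad∎$$

**Proof of Proposition 3.1(ii).** The learned rules are used only when $Z>j$. On that event, $2S_{(k)}\ge2S_{(k-j)}\ge\widehat\ell+15M\delta$. By Lemma A.2, their conditional lengths are then at most

$$2S_{(k)}-12M\delta+2M(W-\delta).$$

Since $N\ge b_0n$, we have $B\ge-2\sigma\ge-12M\delta$. Whichever component is followed, it follows that

$$L_P(\mathcal C_j)-L_P(\mathcal V)\le\mathbb EB+2MD,\qquad D:=\mathbb E\big[(W-\delta)_+\mathbb I\{Z>j\}\big].\tag{A.5}$$

Lemma A.3, (A.3) and $K\le j$ bound the right side by $\eta$, for large enough $C_1$.

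For the multiplicative bound, let $\Gamma=\#\{i:S_i>\delta\}\sim\operatorname{Bin}(n,p)$. Then $L_P(\mathcal V)\ge2\delta\,\mathbb P(\Gamma\ge N)$. Also, $Z>j$ implies $S_{(k-j)}>\delta$, that is, $\Gamma\ge N+j$.

Suppose first that $p\ge N/n$. A binomial law with integer mean has that mean as a median, so $\mathbb P(\Gamma\ge N)\ge1/2$. Thus $L_P(\mathcal V)\ge\delta$, and (A.3) gives $D\le32e^{-K/128}L_P(\mathcal V)$.

Suppose next that $p<N/n$. For $i\ge N$, we have $\mathbb P(\Gamma=i+1)\le\frac N{i+1}\mathbb P(\Gamma=i)$. Since $N+j\le n$,

$$\mathbb P(\Gamma\ge N+j)\le\mathbb P(\Gamma\ge N)\prod_{l=1}^j\Big(1-\frac l{N+l}\Big)\le e^{-K/2}\,\mathbb P(\Gamma\ge N).$$

As $W\le5$, this gives $D\le5e^{-K/2}L_P(\mathcal V)/(2\delta)$.

In both cases, Lemma A.3 shows that the right side of (A.5) is at most $C_1\delta^{-1}e^{-K/128}L_P(\mathcal V)$, for large enough $C_1$. This is at most $n\eta L_P(\mathcal V)$ because $n\delta^2\ge1$. ∎

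**Proof of Proposition 3.1(iii).** The procedure $\mathcal V'$ is used only when $Z<2j$, and then $2S_{(k-2j)}<\widehat\ell+30M\delta$. Since $5\sigma\le30M\delta$, Lemmas A.2 and A.3 bound the conditional length of $\mathcal C_j$ by $\widehat\ell+2MW+60M\delta$. Now apply (A.4), $\mathbb EW\le\delta/2$ and $s_n\le\delta$. ∎

### Appendix B: Proofs of the Theorems

**Proof of Theorem 4.1.** We use the laws $P_\pm$ of Section 5. Put $\kappa=1/(8w)>2$ and $u=\varepsilon+s_n+\xi$.

*Step 1: the cost of a wrong decision at $x_1$.* For a connected set $I$, let

$$g_x(I)=P_\pm(Y\in I\mid X=x)-\kappa|I|.$$

The flat part contributes density $\kappa$, and the tail contributes density at most $\kappa$ on a disjoint set. So if $0\notin I$ or $x=x_2$, then $g_x(I)$ is at most the core weight. Equality holds for the intervals centered at $\widehat f(x)$ with radius in $[\gamma w,w]$.

If $0\in I$, then $g_{x_1}(I)\le1/4$, with equality for $I=\{0\}$. This is clear if $I$ misses the continuous part of the support. Otherwise $I$ contains $(0,4w)$, which has no mass and costs $4w\kappa=1/2$, more than the core weight.

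Define

$$g_-=\gamma/4+3\alpha(1-\gamma)/4,\qquad g_+=g_-+\gamma\Delta,$$

$$\pi_+=\mathbb P_+\{0\in\mathcal C(x_1)\},\qquad\pi_-=\mathbb P_-\{0\notin\mathcal C(x_1)\}.$$

Averaging the pointwise bounds and using the coverage assumption gives

$$\alpha-\xi-\kappa L_{P_\pm}(\mathcal C)\le g_\pm-\gamma\Delta\pi_\pm.\tag{B.1}$$

*Step 2: comparison with the best rule.* Under either law, consider the rules with $t=-1$ or $t=\widehat p(x_1)$. At $q=\gamma w$, their coverage is at most $3\alpha/4+5\gamma/4\le\alpha-\gamma$. At $q=w$, it is at least $(3\alpha+1)/4-\gamma\ge\alpha+3\gamma/2$. By continuity, some intermediate radius gives coverage exactly $\alpha$.

Take $t=-1$ under $P_+$ and $t=\widehat p(x_1)$ under $P_-$. The equality cases of Step 1 give $\kappa L^*(P_\pm)\le\alpha-g_\pm$. With (B.1), we obtain

$$L_{P_\pm}(\mathcal C)-L^*(P_\pm)\ge\gamma\Delta\pi_\pm/\kappa-\xi.\tag{B.2}$$

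*Step 3: comparison with vanilla inference.* Work under $P_+$, and let $E=\{S_{(k)}\notin[\gamma w,w]\}$. For $n\ge2/\gamma$, the coverage bounds of Step 2 and Hoeffding's inequality give $\mathbb P_+(E)\le2e^{-2n\gamma^2}$. The score has no atom in $[\gamma w,w]$, so

$$2\kappa S_{(k)}\le\mathbb P_+(S_{\rm new}<S_{(k)}\mid\mathcal D)-g_++(2\kappa+1)\mathbb I_E,$$

with equality off $E$ by Step 1. By exchangeability, $\mathbb P_+(S_{\rm new}<S_{(k)})\le k/(n+1)=\alpha+s_n$. Therefore

$$\kappa L_{P_+}(\mathcal V)\le\alpha+s_n-g_++5\kappa e^{-2n\gamma^2}.$$

Combining this with (B.1) and $\operatorname{Harm}(\mathcal C)\le\varepsilon$ gives

$$\gamma\Delta\pi_+\le\kappa\big(u+5e^{-2n\gamma^2}\big).\tag{B.3}$$

*Step 4: change of measure.* Revealing the mixture component can only increase the chi-squared divergence, so

$$\chi^2(P_-\,\|\,P_+)\le\gamma\Big\{\frac{4\Delta^2}{1/4+\Delta}+\frac{4\Delta^2}{1/4-\Delta}\Big\}\le48\gamma\Delta^2\le3\Delta^2 .$$

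The Cauchy–Schwarz inequality, applied to the event $\{0\in\mathcal C(x_1)\}$, gives $(1-\pi_-)^2\le e^{3n\Delta^2}\pi_+$. Hence

$$\pi_-\ge1/2\qquad\text{or}\qquad\pi_+\ge e^{-3n\Delta^2}/4.\tag{B.4}$$

*Step 5: choice of $\Delta$.* Let $v=u\sqrt n$. First suppose $v\le v_0$, where $v_0>0$ is a small constant, and take $\Delta=\gamma\psi_n(u)/2$. Then

$$\Delta\ge\frac{\gamma}{2\sqrt n},\qquad3n\Delta^2\le\min\{\tfrac12\log(e+1/v),\ n\gamma^2\}.$$

The second alternative in (B.4), together with (B.3), would give

$$\frac{\gamma^2}{8}\max\big\{(e+1/v)^{-1/2},\ e^{-n\gamma^2}\big\}\le\kappa\big(v+5\sqrt n\,e^{-2n\gamma^2}\big),$$

where $1/0=\infty$. For small $v_0$ and large $n$, each of the two terms on the right is less than half the left side. This is a contradiction. So $\pi_-\ge1/2$, and (B.2) proves the claim.

Now suppose $v>v_0$. Then $\psi_n(u)$ is at most a constant times $n^{-1/2}$. Take $\Delta=\gamma/(2\sqrt n)$. By (B.4), $\max\{\pi_+,\pi_-\}\ge1/(4e)$, and (B.2) again proves the claim. ∎

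**Proof of Theorem 4.2.** Choose $A\ge11c_0$ so large that

$$C_1\sqrt x\,e^{-x/128}\le e^{-3x/A^2}/(4M)\qquad\text{for all }x\ge A^2 .$$

The first condition in (1) then holds. If $u=0$ or the second condition fails, $\psi_n(u)$ is bounded below by a positive constant depending only on $\alpha$. In that case $\mathcal V$ suffices, since it is valid and has zero harm and regret at most $2$.

Otherwise, $K\ge A^2K_0$ and $e^{-K_0}\le\min\{1,u\sqrt n\}$ give

$$\eta\le\frac{e^{-3K_0}}{4M\sqrt n}\le\frac{\min\{n^{-1/2},\ u,\ nu^3\}}{4M}.\tag{B.5}$$

We now apply Proposition 3.1.

If $\varepsilon\ge s_n$, the miscoverage is at most $(1-\eta/b_0)(b+\eta)\le b\le1-\alpha$. The harm is at most

$$\eta+2\eta/b_0\le M\eta\le u/4\le\varepsilon.$$

If $\varepsilon<s_n$, then $u\le2s_n\le2/n$, and (B.5) gives $(n+1)\eta\le4s_n/M\le s_n$. The miscoverage is at most $b+\eta+n\eta\le1-\alpha$. For every $P$,

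$$L_P(\widehat{\mathcal C}_\varepsilon)\le(1-n\eta)(1+n\eta)L_P(\mathcal V)\le L_P(\mathcal V).$$

In both cases the regret is at most $C_1\delta+M\eta\le C\psi_n(u)$. ∎

**Proof of Theorem 4.4.** (i) Here $K_0=o(n)$, so $j=o(n)$ and (1) holds for large $n$. The first claim follows from Theorem 4.2. By (B.5) and the preceding proof, the harm and the length added by the final correction are both at most $O(n^{-1/2})$.

Suppose $L^*(P)<2F_P^{-1}(\alpha)$. By left-continuity, there is $\zeta\in(0,\alpha/2)$ with

$$2F_P^{-1}(\alpha-2\zeta)\ge L^*(P)+20M\zeta.$$

By Hoeffding's inequality and (A.2), outside an event of exponentially small probability,

$$S_{(k-\lceil\zeta n\rceil)}\ge F_P^{-1}(\alpha-2\zeta)\qquad\text{and}\qquad W+s_n\le\zeta .$$

For large $n$, (A.4) then gives $Z\ge\zeta n\ge4j$, and hence $\omega(Z)\le e^{-\zeta\sqrt n/2}$. So $\mathcal C_j$ follows $\mathcal G_0$ except with probability $o(n^{-1/2})$. Lemma A.2 and (A.4) give $L_P(\mathcal G_0)\le L^*(P)+O(n^{-1/2})$. Since all lengths are at most $2$, the claim follows.

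Suppose instead that $L^*(P)=2F_P^{-1}(\alpha)$ and that $F_P^{-1}$ is differentiable at $\alpha$. Since $F_P^{-1}$ is bounded, there is $C_P$ with $|F_P^{-1}(x)-F_P^{-1}(\alpha)|\le C_P|x-\alpha|$ on $(0,1)$. Let $U_{(k)}$ be the $k$th order statistic of $n$ uniform variables. Then

$$L_P(\mathcal V)=2\,\mathbb EF_P^{-1}(U_{(k)})\le L^*(P)+2C_P\,\mathbb E|U_{(k)}-\alpha|=L^*(P)+O(n^{-1/2}).$$

The harm bound completes this case.

(ii) Fix $0<\Delta\le\gamma/2$ with $3\Delta^2<a$. For large $n$ in the given subsequence, (B.3) with $\xi=0$ excludes the second alternative in (B.4). Thus $\pi_-\ge1/2$, and (B.2) gives the result with $P=P_-$ and $c=\gamma\Delta/(2\kappa)$. ∎

## References

Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

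Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.

Hegazy, M., Aolaritei, L., Jordan, M. I. and Dieuleveut, A. (2025). Valid selection among conformal sets. arXiv:2506.20173.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.

Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. *Advances in Neural Information Processing Systems* 24.

Li, Z., Diaz-Rincon, R., Shickel, B., Zhang, S., Bhattacharya, S. and Liang, M. (2026). Classification-powered conformal inference for zero-inflated outcomes. arXiv:2605.04219.

Liang, R., Zhu, W. and Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.

Min, Y., Lu, Y., Li, L., Zhang, Z. and Teng, J. (2026). Questioning the coverage-length metric in conformal prediction: When shorter intervals are not better. arXiv:2601.21455.

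Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Yang, Y. and Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *Journal of the American Statistical Association* 120.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Annals of Statistics* 51.
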